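# Rate-Optimal Inference for the Direct Average Treatment Effect with Ising Treatment Assignment on Regular Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely the direct average treatment effect can be learned from one network when units influence each other's treatment with unknown strength. Treatments follow a ferromagnetic Ising model on an expander whose degree exceeds a constant. The external field is bounded, and the inverse temperature lies in a range, set by the spectral gap, that extends past the critical point. Outcomes are bounded smooth functions of the treated share of neighbors in an unobserved network. For a regular and observed assignment network, we construct an interval with finite-sample coverage over this whole parameter range. Away from the edges of the range, its length is locally minimax up to constants. The optimal length jumps at statistical distance $\sqrt{d/n}$ from the line of phase coexistence, where $d$ is the degree. For the complete graph, it follows that no interval valid at all temperatures and fields can shrink at any fixed positive interaction and nonzero field. Without regularity, and under a variance lower bound, we also prove a uniform $n^{-1/2}$ Berry–Esseen bound for the Hájek estimator. The proofs rest on a de Finetti-type theorem for nonlinear statistics on sparse networks.

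*Keywords:* causal inference under interference; Ising model; uniform inference; minimax rates

## 1 Introduction

When people adopt a treatment partly because their peers do, assignments are dependent, and the strength of the dependence is rarely known. Cattaneo, He and Yu (2025), henceforth CHY, study this problem by placing Curie–Weiss treatments in the interference model of Li and Wager (2022). They show that the Hájek estimator has a non-Gaussian limit at the critical temperature. They also build intervals that are valid up to that temperature when there is no external field. They leave open uniform approximation and inference with an external field or at low temperature. Their assignment network is complete, or a union of complete blocks.

We address these questions on networks that may be sparse. With treatments coded as $W_i\in\{-1,1\}$, the model for inference is
$$
\mathbb P_\theta(W=w)\propto\exp\Big(\frac\beta2\,w^\top Jw+h\sum_i w_i\Big),\qquad \theta=(\beta,h).
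$$
In the leading example, $J$ is the adjacency matrix of a $d$-regular graph divided by $d$, with nontrivial eigenvalues in $[-\lambda,\lambda]$. We require $d$ to exceed a constant, $h$ to be bounded, and $\beta\le\bar\beta$ for some $\bar\beta\in(1,\lambda^{-1/3})$. Any fixed spectral gap thus covers the critical point, and good expanders cover any prescribed bounded range of $\beta$.

The difficulty of inference is governed by two numbers, defined in Section 4. The first, $u_\theta$, is the typical size of the field felt by a unit. The second, $e_\theta$, measures the distance from the coexistence line, on which a mostly treated and a mostly untreated population are equally likely. Our results are as follows.

1. **Optimal inference.** For observed $J$, a single interval is valid for all $\theta$ in the range and all $n$ (Theorem 4.1). Its length has order at most
$$
\{n(e_\theta+u_\theta^2)\}^{-1/2}\ \text{ if } e_\theta\gg\sqrt{d/n},\qquad\quad u_\theta+n^{-1/4}\ \text{ if } e_\theta\lesssim\sqrt{d/n}.
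$$
Away from the edges of the parameter range, neither rate can be improved (Theorem 4.2). The lower bound holds at $\theta$ itself, except in one region where it holds at a neighboring parameter with the same rate.

2. **Impossibility for Curie–Weiss assignment.** On the complete graph, an interval valid over all $(\beta,h)$ cannot shrink at any fixed $\beta>0$ and $h\ne0$ (Corollary 4.1). When $d=o(n)$, our interval has length of order $n^{-1/2}$ at such points of the range. Sparsity lets the data rule out a second, unobserved phase.

3. **Distribution theory.** Given one latent scalar, the Hájek estimator is Gaussian up to an error $O(n^{-1/2})$, provided its conditional variance does not degenerate (Theorem 3.1). The bound is uniform over the parameter range. The assignment network may be irregular and may coincide with the outcome network.

The closest work on the Hájek estimator after CHY is Bhowal, Chatterjee and Mukherjee (2026). They treat graphon assignment networks of degree at least of order $n^{1/3}$, at high temperature and with a complete outcome network. For the magnetization, Deb and Mukherjee (2023) obtain the critical Curie–Weiss law on well-connected regular graphs with $d\gg\sqrt n\log n$. Prodromidis and Sly (2026) find its critical law on sparse random graphs. Lee, Deb and Mukherjee (2025) prove Berry–Esseen bounds for linear statistics under an $\ell^4$ operator norm condition, which are informative for $d\gg\sqrt n$. Ghosal and Mukherjee (2020) show that $(\beta,h)$ is estimable on bounded-degree graphs but need not be on dense ones, and this contrast underlies our threshold. We know of no earlier result on the optimal length of uniformly valid intervals for the estimand of CHY.

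CHY condition on a latent variable that makes the treatments i.i.d. On a sparse network the same conditioning leaves them dependent. Our main technical step is a maximum principle for the higher derivatives of the solution to the Poisson equation of the conditional model. It shows that conditional means are as smooth in the parameters as they would be under independence, up to fourth order.

## 2 Setup

Fix $K\ge1$, $\bar\beta>1$ and $\lambda\in(0,1)$ with $\bar\beta\lambda^{1/3}<1$, and put $H=K(\bar\beta+2)$. Positive constants $c,C,\delta_0$ depend only on $(K,\bar\beta,\lambda)$ unless stated otherwise. Write $\langle a,b\rangle=n^{-1}\sum_ia_ib_i$ and $\bar W=n^{-1}\sum_iW_i$. The data are $(W_i,Y_i)_{i\le n}$.

**Assumption 1 (Assignment Network).** The matrix $J$ is symmetric, with zero diagonal and entries in $[0,\delta]$. It satisfies $Jv=v$ for some $v\in[1/K,K]^n$ with $\langle v,v\rangle=1$. Its other eigenvalues lie in $[-\lambda,\lambda]$.

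**Assumption 2 (Smooth Potential Outcomes).** $Y_i=f_i(W_i,(PW)_i)$. The matrix $P$ is nonnegative, with zero diagonal, row sums one and column sums at most $K$. The functions $f_i(\pm1,\cdot)$ are $C^4$ on $[-1,1]$, with derivatives of orders $0,\dots,4$ bounded by $K$.

**Assumption 3 (Ising Treatment Assignment).** $\mathbb P(W=w)\propto\exp(\frac\beta2w^\top Jw+\mathbf h^\top w)$, with $0\le\beta\le\bar\beta$ and $\max_i|h_i|\le K$.

We treat $J$, $P$ and the $f_i$ as fixed; if they are random, all statements are conditional on them. The target is that of CHY,
$$
\tau_n=\frac1n\sum_{i=1}^n\mathbb E\big[f_i(1,(PW)_i)-f_i(-1,(PW)_i)\big].
$$

Our results require $\delta\le\delta_0$, but not $\delta\to0$. A $d$-regular graph has $v=\mathbf 1$ and $\delta=1/d$. For any $\bar\beta$, complete graphs with $n$ large qualify. So do random regular graphs of large fixed degree, with high probability (Friedman, 2008). Assumption 1 also holds with high probability, for some $K$ and $\lambda$, for the graphon networks of CHY with average degree at least of order $\log^3n$ (Section SA-3).

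## 3 Distribution Theory

Let $B$ be $J-vv^\top/n$ with its diagonal set to zero, and define
$$
\nu_{\beta,\eta}(w)\propto\exp\Big(\frac\beta2w^\top Bw+\eta^\top w\Big).
$$
Let $\mathsf U=\beta\langle v,W\rangle+\sqrt{\beta/n}\,Z_0$, where $Z_0$ is standard normal and independent of $W$. Expanding the square in the joint density gives
$$
W\mid\mathsf U=u\ \sim\ \nu_{\beta,\mathbf h+uv},\qquad \frac{d}{du}\log p_{\mathsf U}(u)=n\Big(\mathbb E[\langle v,W\rangle\mid\mathsf U=u]-\frac u\beta\Big). \tag{1}
$$
If $\beta=0$, then $\mathsf U=0$. For the complete graph, $\mathsf U$ is essentially the de Finetti variable of CHY.

### 3.1 Uniform Distributional Approximation

Let $\hat\tau_n$ be the Hájek estimator, the difference between the mean outcomes of treated and untreated units. Let $G(u)$ and $\mathsf s(u)^2/n$ be its mean and variance under $\nu_{\beta,\mathbf h+uv}$, after its denominators are trimmed away from zero as in Section SA-3.

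**Theorem 3.1 (Uniform Distribution Theory).** Let Assumptions 1–3 hold with $\delta\le\delta_0$. On $|u|\le\bar\beta+1$, the first four derivatives of $G$, the function $\mathsf s^2$ and its derivative are bounded by $C$. If $\mathsf s\ge s_0>0$ on that interval, then
$$
\sup_{x\in\mathbb R}\Big|\mathbb P[\hat\tau_n-\tau_n\le x]-\mathbb P\big[G(\mathsf U)-\tau_n+n^{-1/2}\mathsf s(\mathsf U)Z\le x\big]\Big|\le\frac{C}{s_0^3\sqrt n},
$$
where $Z$ is standard normal and independent of $\mathsf U$.

The phase transition enters only through the one-dimensional law of $\mathsf U$, while $G$ and $\mathsf s$ stay smooth across it. No lower bound on the degree of the outcome network is needed.

### 3.2 Main Technical Contribution

Call $F:\{-1,1\}^n\to\mathbb R$ *$A$-smooth* if it has a $C^4$ extension to $[-1,1]^n$ with
$$
\max_{i_1}\sum_{i_2,\dots,i_k}\ \sup_x\Big|\frac{\partial^kF(x)}{\partial x_{i_1}\cdots\partial x_{i_k}}\Big|\le\frac An,\qquad k=1,\dots,4 .
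$$
Let $\partial_ig$ be half the change in $g$ when $w_i$ moves from $-1$ to $1$.

**Lemma 3.1 (Network de Finetti Lemma).** Let Assumption 1 hold with $\delta\le\delta_0$. Let $\nu=\nu_{\beta,\eta}$ with $0\le\beta\le\bar\beta$ and $\max_i|\eta_i|\le H$, and let $F$ be $A$-smooth.

1. $\operatorname{Var}_\nu(g)\le C\sum_i\mathbb E_\nu(\partial_ig)^2$ for every $g$.
2. At $u=0$, all partial derivatives in $(\beta,u)$ of orders $1,\dots,4$ of the mean of $F$ under $\nu_{\beta,\eta+uv}$ are bounded by $C_A$. So is the $u$-derivative of $n$ times its variance.
3. If $\mathsf s^2=n\operatorname{Var}_\nu F>0$, then $\sqrt n(F-\mathbb E_\nu F)/\mathsf s$ is within Kolmogorov distance $C_A\mathsf s^{-3}n^{-1/2}$ of the standard normal law.

Poincaré inequalities under spectral conditions go back to Bauerschmidt and Bodineau (2019) and Eldan, Koehler and Zeitouni (2022). Koehler, Lee and Risteski (2022) use a Gaussian variable to split off large eigenvalues. Concentration alone, however, bounds the $k$th derivative in part 2 only by order $n^{(k-1)/2}$. Inference near the critical point needs bounds free of $n$. We obtain them from the Poisson equation for Glauber dynamics, whose use in Stein's method is due to Bresler and Nagaraj (2019) and Reinert and Ross (2019). Our estimate is a discrete, higher-order relative of Bakry–Émery gradient bounds.

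## 4 Uniform Inference

**Assumption 4 (Regular Observed Network).** The matrix $J$ is observed, $v=\mathbf 1$, and $\mathbf h=h\mathbf 1$.

The parameter $\theta=(\beta,h)\in\Theta=[0,\bar\beta]\times[-K,K]$ is unknown, as are $P$ and the $f_i$. An interval $\mathcal C$ is *valid at level $1-\alpha$* if $\mathbb P_\theta[\tau_n\in\mathcal C]\ge1-\alpha$ for all $\theta\in\Theta$ and all outcome models satisfying Assumption 2. Its length is $|\mathcal C|$.

Write $\nu_{\beta,u}$ for $\nu_{\beta,u\mathbf 1}$, and let $m_\beta(u)$ be the mean of $\bar W$ under it. This odd function is determined by $J$. Define, by continuity at $u=0$,
$$
e_\beta(u)=1-\beta\,m_\beta(u)/u .
$$
Let $u_\theta\ge0$ be the largest solution of $u\,e_\beta(u)=|h|$, and put $e_\theta=e_\beta(u_\theta)\ge0$. By Lemma SA-4, there is a unique $\beta_c$ with $e_{\beta_c}(0)=0$, and $e_\theta$ vanishes exactly on the coexistence line $\{h=0,\ \beta\ge\beta_c\}$. Set
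$$
\varepsilon_n=\min\{1,\|B\|_F^{-1}\},\qquad \mathtt r_n(\theta)=\{n(e_\theta+u_\theta^2+n^{-1/2})\}^{-1/2},\qquad \mathtt R_n(\theta)=u_\theta+n^{-1/4}.
$$
Then $\mathtt r_n\le n^{-1/4}\le\mathtt R_n$. For a $d$-regular graph, $\|B\|_F^2=n/d-1-1/n$, so $\varepsilon_n\asymp\sqrt{d/n}$.

### 4.1 An Adaptive Interval

> **Algorithm 1.** *Input:* $W$, $Y$, $J$ and a constant $M$.
>
> 1. Put $x=BW$. Let $(\hat\beta,\hat u)$ maximize $\sum_i\{W_i(bx_i+u)-\log\cosh(bx_i+u)\}$ over $(b,u)\in[0,\bar\beta]\times[-H,H]$.
> 2. Put $\hat e=e_{\hat\beta}(\hat u)$ and $\displaystyle\tilde\tau_n=\frac1n\sum_i\frac{2W_iY_i}{1+W_i\tanh(\hat\beta x_i+\hat u)}$.
> 3. If $\hat e\ge M\varepsilon_n$, put $\ell=\{n(\hat e+\hat u^2)\}^{-1/2}$. Otherwise put $\ell=|\hat u|+n^{-1/4}$.
>
> *Output:* $\hat{\mathcal C}=[\tilde\tau_n-M\ell,\ \tilde\tau_n+M\ell]$.

Step 1 is pseudo-likelihood (Besag, 1975; Chatterjee, 2007) in the conditional model. Step 3 tests whether coexistence can be excluded, in the spirit of the identification pretests of Andrews and Cheng (2012).

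**Theorem 4.1 (Uniform Validity and Length).** Let Assumptions 1–4 hold with $\delta\le\delta_0$, and let $\alpha\in(0,1)$. There is $M$, depending only on $(\alpha,K,\bar\beta,\lambda)$, such that $\hat{\mathcal C}$ is valid at level $1-\alpha$ for every $n$. For each $\gamma>0$ there is $C'$, depending also on $\gamma$, such that for every $\theta\in\Theta$, with probability at least $1-\gamma$,
$$
|\hat{\mathcal C}|\le\begin{cases}C'\,\mathtt r_n(\theta)&\text{if }e_\theta\ge C'\varepsilon_n,\\ C'\,\mathtt R_n(\theta)&\text{otherwise.}\end{cases}
$$

### 4.2 Optimality

**Theorem 4.2 (Lower Bounds).** Let Assumptions 1–4 hold with $\delta\le\delta_0$. Fix $\alpha<1/2$ and $A\ge1$, and let constants depend on these as well. There is an outcome model for which the following holds, for every interval $\mathcal C$ valid at level $1-\alpha$ and every $\theta\in\Theta$ with $\beta\ge1/K$ and $|h|\le K/2$.

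1. $\mathbb P_\theta[\,|\mathcal C|\ge c\,\mathtt r_n(\theta)\,]\ge c$.
2. If $e_\theta\le A\varepsilon_n$ and $e_{\bar\beta}(u_\theta)\le0$, then $\mathbb P_{\theta'}[\,|\mathcal C|\ge c\,\mathtt R_n(\theta)\,]\ge c$ for some $\theta'=(\beta,h')\in\Theta$ with $|u_{\theta'}-u_\theta|\le Cn^{-1/4}$ and $e_{\theta'}\le2e_\theta$. If also $e_\theta\le A(u_\theta^2+n^{-1/2})$, one may take $\theta'=\theta$.

The condition $e_{\bar\beta}(u_\theta)\le0$ says that some admissible temperature produces the field $u_\theta$ spontaneously. It follows from $e_\theta\le A\varepsilon_n$ whenever $\beta\le\bar\beta-C\varepsilon_n$.

For illustration, take a $d$-regular graph with $d=o(n)$, let $|h|\le K/2$, and keep $\beta\ge1/K$ bounded away from $\bar\beta$. Lemma SA-4 gives the following optimal lengths, each with $\theta'=\theta$.

| Temperature | Field | Optimal length |
|---|---|---|
| $\beta\le\beta_c-c$ | any | $n^{-1/2}$ |
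| $\beta=\beta_c$ | $\lvert h\rvert\lesssim(d/n)^{3/4}$ | $n^{-1/4}+\lvert h\rvert^{1/3}$ |
| $\beta=\beta_c$ | $\lvert h\rvert\gg(d/n)^{3/4}$ | $n^{-1/2}\lvert h\rvert^{-1/3}$ |
| $\beta\ge\beta_c+c$ | $\lvert h\rvert\lesssim(d/n)^{1/2}$ | $1$ |
| $\beta\ge\beta_c+c$ | $\lvert h\rvert\gg(d/n)^{1/2}$ | $n^{-1/2}$ |

At the critical temperature, a small field first makes inference harder. The length grows from $n^{-1/4}$ to $(d/n)^{1/4}$, and then drops by a factor of order $\sqrt d$.

**Corollary 4.1 (Curie–Weiss Assignment).** Let $J_{il}=1/(n-1)$ for $i\ne l$, and let $\alpha<1/2$. Suppose that, for all large $n$, the intervals $\mathcal C_n$ have coverage at least $1-\alpha$ for all $(\beta,h)\in\mathbb R_+\times\mathbb R$ and all outcome models satisfying Assumption 2. Then, under the outcome model of Theorem 4.2, each fixed $\beta>0$ and $h\ne0$ admits $c>0$ with $\liminf_n\mathbb P_\theta[|\mathcal C_n|\ge c]>0$.

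## 5 Extensions and Limitations

Lemma 3.1 applies to any smooth statistic, so the proof of Theorem 3.1 also covers other estimators that are smooth functions of finitely many network averages. Theorem 4.2 remains a lower bound when $J$ is unobserved.

Our optimality statements concern rates, and the proof does not give a numerically useful value of $M$. We do not treat $\beta\ge\lambda^{-1/3}$, small degrees, or networks without a spectral gap. Optimal inference on irregular networks is also left open. Degree variation carries additional information about $(\beta,h)$, so the threshold may be different there.

# Supplemental Appendix

## SA-1 Notations and Norms

We identify a function on $\{-1,1\}^n$ with its multilinear extension, and write $\nabla^kg(w)[a^1,\dots,a^k]$ for its $k$th derivative. If $w^i$ is $w$ with coordinate $i$ flipped, then
$$
\partial_ig=-\tfrac{w_i}2\{g(w^i)-g(w)\},\qquad \partial_i(fg)=f\,\partial_ig+g(w^i)\,\partial_if .
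$$
Products and moduli of vectors are entrywise, as is $|B|$, and $\|\cdot\|$ is the Euclidean norm. Assumption 1 gives
$$
n^{-1}\le C\delta,\qquad|B_{il}|\le C\delta,\qquad\sum_l|B_{il}|\le C,\qquad\sum_lB_{il}^2\le C\delta .
$$

Under $\nu=\nu_{\beta,\eta}$, the conditional mean of $W_i$ given the other coordinates is $t_i=\tanh(\beta(Bw)_i+\eta_i)$. For $\max_i|\eta_i|\le H$ we have $1-|t_i|\ge2c_*$, with $c_*>0$ a constant. The Glauber generator is $Lg=\sum_i(t_i-w_i)\partial_ig$. Conditioning on the other coordinates gives
$$
\mathbb E_\nu[(W_i-t_i)f]=\mathbb E_\nu[(1-t_i^2)\partial_if],\qquad -\mathbb E_\nu[f\,Lg]=\sum_i\mathbb E_\nu[(1-t_i^2)\,\partial_if\,\partial_ig]. \tag{2}
$$

Let $B_0=J-vv^\top/n$, and put $\|a\|_{L^p}^p=n^{-1}\sum_iv_i^{2-p}|a_i|^p$.

**Lemma SA-1.** There are $\vartheta<1$ and norms $[\cdot]_j$ on $\mathbb C^n$, for $j=1,\dots,4$, with the following properties.

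(a) $[a]_j$ is nondecreasing in $|a|$, and $[a]_j\asymp\|a\|_{L^{6/j}}$.

(b) $\bar\beta[B_0a]_j\le\vartheta[a]_j$.

(c) If $[a]_j=1$, there is a probability vector $\omega$ such that, for all $R\ge1$ and all $x\in\mathbb C^n$ with $\max_l|x_l|\le2R$,
$$
[a(1+x)]_j\le1+\operatorname{Re}\sum_l\omega_lx_l+C_R\sum_l\omega_l|x_l|^2 .
$$

*Proof.* The Markov matrix $Q_{il}=J_{il}v_l/v_i$ is reversible for $\pi_i=v_i^2/n$. With $y=|a|/v$ and $p\in\{3,6\}$, Jensen's inequality and the spectral gap give
$$
\|Ja\|_{L^p}^p\le\pi\big((Qy^{p/2})^2\big)\le\lambda^2\|a\|_{L^p}^p+\|a\|_{L^{p/2}}^p .
$$
Also $\|a\|_{L^{3/2}}\le\|a\|_{L^2}$, $\|a\|_{L^3}^2\le\|a\|_{L^2}\|a\|_{L^6}$, and $\|v\langle v,a\rangle\|_{L^p}\le\|a\|_{L^2}$. Since $\bar\beta\lambda^{1/3}<1$, there is $\vartheta_0<1$ with
$$
\bar\beta\|B_0a\|_{L^p}\le\vartheta_0\|a\|_{L^p}+C\|a\|_{L^2},\qquad\bar\beta\|B_0a\|_{L^2}\le\vartheta_0\|a\|_{L^2}.
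$$
For a large constant $\Lambda$, the matrix $\bar\beta B_0$ therefore contracts both the sum and the maximum of $\|a\|_{L^p}$ and $\Lambda\|a\|_{L^2}$, by the factor $\vartheta=\vartheta_0+C/\Lambda<1$.

Put $[a]_j=\|a\|_{L^{6/j}}+\Lambda\|a\|_{L^2}$ for $j=1,2$, and
$$
[a]_3=\|a\|_{L^2},\qquad[a]_4=\min_{a=a'+a''}\big\{\|a'\|_{L^{3/2}}+\Lambda^{-1}\|a''\|_{L^2}\big\}.
$$
The last norm is dual to $\max\{\|\cdot\|_{L^3},\Lambda\|\cdot\|_{L^2}\}$ under $\langle\cdot,\cdot\rangle$, and $B_0$ is symmetric. This proves (a) and (b).

For a single $L^p$ norm, (c) holds with $\omega_l\propto v_l^{2-p}|a_l|^p$. Indeed, $|1+x|^p\le1+p\operatorname{Re}x+C_R|x|^2$ and $(1+y)^{1/p}\le1+y/p$. For a sum of two norms, mix the two vectors $\omega$. For $j=4$, do the same after multiplying a minimizing decomposition by $1+x$. ∎

By (a), Hölder's inequality gives $[ab]_{j+j'}\le C[a]_j[b]_{j'}$ for $j+j'\le4$. Schur's test bounds the norm of a matrix for $[\cdot]_j$ by $C$ times its largest absolute row or column sum.

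## SA-2 The Poisson Equation

For $1\le k\le r\le4$, let $N_{k,r}(g)$ be the maximum of $|\nabla^kg(w)[a^1,\dots,a^k]|$ over $w\in\{-1,1\}^n$, positive integer *weights* with $j_1+\dots+j_k\le r$, and complex vectors with $[a^s]_{j_s}\le1$. Put $\|g\|_{(r)}=\max_kN_{k,r}(g)$ and $\|g\|_{(0)}=0$.

A *local operator* has the form $\mathcal Vg=\sum_i\phi_i((Bw)_i)\,\partial_ig$, where the $\phi_i$ have derivatives of orders $0,\dots,8$ bounded by $C$ on a fixed interval containing the range of $(Bw)_i$ in its interior.

**Lemma SA-2.** Under the conditions of Lemma 3.1, the following hold for $1\le r\le4$ and all $g$.

(a) $\sup|\mathcal Vg|+\|\mathcal Vg\|_{(r-1)}\le C\|g\|_{(r)}$ for every local operator $\mathcal V$.

(b) $\|g\|_{(r)}\le C\|Lg\|_{(r)}$.

*Proof.* **Step 1: An exact product formula.** After multiplying by a cutoff, write $\phi_i(x)=\int e^{\mathrm i\xi x}\hat\phi_i(\xi)\,d\xi$ with $|\hat\phi_i(\xi)|\le C(1+|\xi|)^{-8}$. Fix $w$, and set
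$$
\rho_i=\hat\phi_i(\xi)e^{\mathrm i\xi(Bw)_i},\qquad q_{il}=e^{-2\mathrm i\xi B_{il}w_l}-1,\qquad y_{il}=-w_lq_{il}/2 .
$$
Then $|q_{il}|\le2\min\{1,|\xi||B_{il}|\}$. For multilinear $f$, the multilinear extension of $w'\mapsto e^{\mathrm i\xi(Bw')_i}f(w')$, evaluated at $w+z$, equals
$$
e^{\mathrm i\xi(Bw)_i}\prod_l(1+y_{il}z_l)\;f(w+z'),\qquad z'_l=\frac{(1+q_{il})z_l}{1+y_{il}z_l}.
$$
For monomials both sides factor over coordinates, so the identity reduces to the one-dimensional cases $f=1$ and $f(w')=w'$, which are direct.

Apply this with $f=\partial_ig$ and $z=\sum_sx_sa^s$, and take the coefficient of $x_1\cdots x_k$. We obtain
$$
\nabla^k(\mathcal Vg)(w)[a^1,\dots,a^k]=\sum_{S,\Pi}\int\sum_i\rho_i\,c_{S,i}\,\nabla^{|\Pi|}\partial_ig(w)\big[a^T\mu^T_{i\cdot}:T\in\Pi\big]\,d\xi. \tag{3}
$$
Here $S$ ranges over subsets of $\{1,\dots,k\}$, and $\Pi$ over partitions of the complement of $S$. Moreover,
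$$
a^T=\prod_{s\in T}a^s,\qquad\mu^T_{il}=|T|!\,(-y_{il})^{|T|-1}(1+q_{il}),
$$
and $c_{S,i}$ is the coefficient of $\prod_{s\in S}x_s$ in $\prod_l(1+y_{il}z_l)$. Thus $|c_S|\le|\xi|^{|S|}\prod_{s\in S}(|B||a^s|)$.

For singletons $T$, split $\mu^T=1+q$ into its two summands. Each multiplier is then either $1$ or *small*, meaning bounded by $C|\xi||B_{il}|$.

**Step 2: Randomization.** Let $\zeta^1,\zeta^2,\dots$ be independent Rademacher vectors. For vectors $b,b^t$ and matrices $\mu^t$,
$$
\sum_ib_i\,\nabla^m\partial_ig[b^1\mu^1_{i\cdot},\dots,b^m\mu^m_{i\cdot}]=\mathbb E_\zeta\,\nabla^{m+1}g\Big[b\prod_t(\mu^t\zeta^t),\,b^1\zeta^1,\dots,b^m\zeta^m\Big].
$$
Put $\operatorname{row}(\mu)_i=(\sum_l|\mu_{il}|^2)^{1/2}$. Apply Khintchine's inequality in each coordinate. For weights with $j_0+\dots+j_m\le r$, the modulus of the expression above is at most
$$
C\,N_{m+1,r}(g)\,\Big[b\prod_t\operatorname{row}(\mu^t)\Big]_{j_0}\prod_t[b^t]_{j_t}. \tag{4}
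$$
Slots with multiplier $1$ are not randomized and contribute no row factor. A small multiplier has $\operatorname{row}(\mu)_i\le C|\xi|\sqrt\delta$.

In (3), give slot $T$ the weight $\sum_{s\in T}j_s$. Give the slot indexed by $i$ the weight $\sum_{s\in S}j_s$ if $S\ne\emptyset$, and weight $1$ otherwise. The total weight rises by at most one. All powers of $|\xi|$ are at most four, so the integrals are bounded. Together with the case $k=0$, this proves (a).

**Step 3: Terms of order at most $k$.** Fix $k\le r$. Write $N=N_{k,r}(g)$ and $N'=\max_{k'<k}N_{k',r}(g)$, with $N'=0$ if $k=1$. Assume $N>0$. Choose $w$, weights and unit vectors $a^s$ that attain $N$. After a change of phase, $\Phi=\nabla^kg[a^1,\dots,a^k]$ satisfies $\Phi(w)=N$.

Write $L=\mathcal V-\sum_iw_i\partial_i$, with $\phi_i(x)=\tanh(\beta x+\eta_i)$. The second part contributes
$$
-\sum_iw_i\partial_i\Phi(w)-kN \tag{5}
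$$
to $\nabla^k(Lg)(w)[a^1,\dots,a^k]$. Exactly one term of (3) involves a derivative of $g$ of order $k+1$. The others fall into three groups.

- *$S=\{s\}$, all blocks are singletons, and all multipliers are $1$.* The term is $\nabla^kg$ with $a^s$ replaced by the vector $(\sum_la^s_l\,\partial_lt_i)_i$. Now $\partial_lt_i=(1-t_i^2)\beta B_{il}+O(B_{il}^2)$, and $B-B_0$ is diagonal with entries $O(\delta)$. By Lemma SA-1, that vector has norm at most $\vartheta+C\delta$. These $k$ terms total at most $k(\vartheta+C\delta)N$ in modulus.

- *All other terms with $S\ne\emptyset$.* The total weight is unchanged. Either the order is below $k$, or the order is $k$ and a small multiplier is present. By (4), the total is at most $C(N'+\sqrt\delta N)$.

- *$S=\emptyset$, and some block has $|T|\ge2$.* The order is at most $k$. Pick $s\in T$, and move $a^s$ from $a^T$ into the multiplier $\mu^T$. The new multiplier has row factor at most $C|\xi|(\sum_lB_{il}^2|a^s_l|^2)^{1/2}$. Since $j_s\le3$, Schur's test in $L^{3/j_s}$ bounds its $[\cdot]_{j_s}$ norm by $C|\xi|\sqrt\delta$. Apply (4) with $j_0=j_s$, which leaves the total weight unchanged. The total is at most $C\sqrt\delta(N+N')$.

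**Step 4: The term of order $k+1$.** This term is
$$
\sum_i\int\rho_i\,\nabla^k\partial_ig(w)\big[a^1(1+q_{i\cdot}),\dots,a^k(1+q_{i\cdot})\big]\,d\xi. \tag{6}
$$
Put $\Delta_i=N-\operatorname{Re}\Phi(w^i)\ge0$. With $q$ replaced by zero, (6) and the sum in (5) add up to $L\Phi(w)$, and
$$
\operatorname{Re}L\Phi(w)=-\sum_i\tfrac12(1-w_it_i)\Delta_i\le-c_*\sum_i\Delta_i. \tag{7}
$$

We show that this negative term absorbs the effect of $q$. Let $\omega$ be the sum of the $k$ probability vectors from Lemma SA-1(c). For fixed $i$, $\xi$ and $w'\in\{w,w^i\}$, consider the polynomial
$$
p_{w'}(z)=\nabla^kg(w')\big[a^1(1+zq_{i\cdot}),\dots,a^k(1+zq_{i\cdot})\big]-N\Big(1+z\sum_l\omega_lq_{il}\Big),\qquad z\in\mathbb C.
$$
Its first term has modulus at most $N\prod_s[a^s(1+zq_{i\cdot})]_{j_s}$. Multiply the bounds of Lemma SA-1(c), using Cauchy–Schwarz for the cross terms. For $|z|\le R$ this gives
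$$
\operatorname{Re}p_{w'}(z)\le E_i:=C_RN\sum_l\omega_l|q_{il}|^2 .
$$
For $R>1$, the Borel–Carathéodory inequality states that
$$
|p(1)-p(0)|\le\frac2{R-1}\Big\{\sup_{|z|\le R}\operatorname{Re}p(z)-\operatorname{Re}p(0)\Big\}.
$$
Here $p_w(0)=0$ and $\operatorname{Re}p_{w^i}(0)=-\Delta_i$. Replacing $q$ by zero therefore changes the $i$th integrand of (6) by at most
$$
\frac{|\rho_i|}2\,\big|p_{w^i}(1)-p_{w^i}(0)-p_w(1)+p_w(0)\big|\le|\rho_i|\,\frac{\Delta_i+2E_i}{R-1}.
$$
Choose the constant $R$ so that $\int|\hat\phi_i|\le c_*(R-1)$ for all $i$. The terms $\Delta_i$ are then absorbed by (7). The rest is at most $C\delta N$, because $\sum_iE_i\le C_RN\xi^2\delta$.

Combining Steps 3 and 4,
$$
-\|Lg\|_{(r)}\le\operatorname{Re}\nabla^k(Lg)(w)[a^1,\dots,a^k]\le-k(1-\vartheta)N+C\sqrt\delta\,N+CN' .
$$
For $\delta_0$ small, $N\le C(\|Lg\|_{(r)}+N')$. Induction on $k$ proves (b). ∎

## SA-3 Proofs: Section 3

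### Proof of Lemma 3.1

Constants in parts 2 and 3 may depend on $A$.

**Part 1.** By (2), $-L$ is self-adjoint and nonnegative. If $-Lg=\kappa g$ with $g$ nonconstant, Lemma SA-2(b) gives $\kappa\ge1/C$. The claim follows from this spectral gap and (2).

**Part 2.** A discrete derivative in distinct coordinates is an average of the corresponding derivative of any smooth extension. Hölder's inequality, with the suprema in the definition of smoothness as a measure on index tuples, therefore gives $\|F\|_{(4)}\le C$.

Let $\mathcal Rf$ be the mean-zero solution of $-L\mathcal Rf=f-\mathbb E_\nu f$. Let $\nu'$ and $L'$ correspond to $(\beta+b,\eta+uv)$. Since $\mathbb E_{\nu'}L'\mathcal Rf=0$,
$$
\mathbb E_{\nu'}f=\mathbb E_\nu f+\mathbb E_{\nu'}[(L'-L)\mathcal Rf].
$$
The Taylor coefficients of $L'-L$ in $(b,u)$ are local operators, and there is no constant term. Iterate the identity five times. Each Taylor coefficient of $\mathbb E_{\nu'}F$ of order $1,\dots,4$ is then a sum of boundedly many terms
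$$
\mathbb E_\nu[\mathcal V_1\mathcal R\cdots\mathcal V_m\mathcal RF],\qquad m\le4 .
$$
Lemma SA-2 bounds each by $C\|F\|_{(4)}$.

For the variance, put $g=\mathcal RF$, $b_i=n(1-t_i^2)\partial_iF$ and $\Gamma=\sum_ib_i\partial_ig$. By (2), $\mathbb E_\nu\Gamma=\mathsf s^2$. We have $|b_i|\le C$ and $\sum_i|\partial_ig|\le C\|g\|_{(1)}\le C$, so $\mathsf s\le C$. The matrix $D_{il}=\partial_lb_i$ has bounded absolute row and column sums. The product rule gives
$$
\nabla\Gamma[a]=\nabla^2g[b,a]+\nabla g[Da]-2\sum_{i,l}D_{il}w_la_l\,\partial_i\partial_lg .
$$
Each term is at most $C[a]_3$. For the first and last, use the weights $(1,3)$, together with (4) for the last. Hence $\sum_l(\partial_l\Gamma)^2\le C/n$, and part 1 gives $\operatorname{Var}_\nu\Gamma\le C/n$.

Now
$$
\partial_u\mathsf s^2=\mathbb E_\nu\partial_u\Gamma+n\operatorname{Cov}_\nu(\Gamma,\langle v,W\rangle).
$$
The second term is bounded by Cauchy–Schwarz. For the first, $-L\partial_ug$ equals $(\partial_uL)g$ plus a constant. Thus $\|\partial_ug\|_{(1)}\le C\|g\|_{(2)}\le C$, and $|\partial_u\Gamma|\le C$.

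**Part 3.** Let $X=\sqrt n(F-\mathbb E_\nu F)/\mathsf s$, and let $d_K$ be the Kolmogorov distance in question. One flip changes $X$ by at most $\iota=C/(\mathsf s\sqrt n)$. By (2),
$$
\mathbb E[X\varphi(X)]=\mathsf s^{-2}\,\mathbb E\sum_ib_i\,\partial_ig\int_0^1\varphi'\big(X+t\{X(W^i)-X\}\big)\,dt .
$$
For $\kappa\ge\iota$, let $\psi$ equal one on $(-\infty,z]$, vanish on $[z+\kappa,\infty)$, and be linear in between. The bounded solution of $\varphi'(x)-x\varphi(x)=\psi(x)-\mathbb E\psi(Z)$ satisfies $|\varphi|,|\varphi'|\le2$. So, for $|t|\le\iota$,
$$
|\varphi'(x+t)-\varphi'(x)|\le2(1+|x|)\iota+(\iota/\kappa)\,\mathbb 1\{|x-z|\le2\kappa\}.
$$
Using $\operatorname{Var}\Gamma\le C/n$, $\sum_i|b_i\partial_ig|\le C$ and $\mathbb P(|X-z|\le2\kappa)\le2\kappa+2d_K$, we get
$$
d_K\le\kappa+C\mathsf s^{-2}\big\{n^{-1/2}+\iota+(\iota/\kappa)\,d_K\big\}.
$$
Take $\kappa$ to be a large constant multiple of $\mathsf s^{-2}\iota$. ∎

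### Proof of Theorem 3.1

With $S_\pm(w)=n^{-1}\sum_i(1\pm w_i)f_i(\pm1,(Pw)_i)$,
$$
\hat\tau_n=\frac{S_+}{1+\bar W}-\frac{S_-}{1-\bar W}.
$$
Define the trimmed estimator $F$ by applying to each denominator a fixed smooth function that is at least $c_*/2$ and is the identity on $[c_*,2]$.

The derivative of $S_\pm$ in coordinates $l_1,\dots,l_k$ is bounded by $Cn^{-1}\sum_i\prod_s(I+P)_{il_s}$. So $S_\pm$ are $C$-smooth, and by the chain rule so is $F$. The bounds on $G$ and $\mathsf s^2$ follow from Lemma 3.1.

Condition on $\mathsf U=u$ with $|u|\le\bar\beta+1$. The mean of $\bar W$ then has modulus at most $1-2c_*$, and its variance is at most $C/n$. Hence $F=\hat\tau_n$ except with probability $C/n$. Apply Lemma 3.1(3) and integrate over $u$, using $\mathbb P(|\mathsf U|>\bar\beta+1)\le\bar\beta/n$. ∎

### The graphon example

Let $E$ be the adjacency matrix generated by a continuous positive graphon with sparsity $\rho_n$. Assume that the edge probabilities need no truncation and that $n\rho_n\gtrsim\log^3n$. Put $J=E/\lambda_1(E)$, and let $P$ be $E$ with normalized rows. All statements below hold with high probability.

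The graphon operator has a strictly dominant eigenvalue with a positive continuous eigenfunction, by Jentzsch's theorem. Let $\varphi$ list the values of this function at the latent positions. The eigenvalues of $E/(n\rho_n)$ converge to those of the operator (Oliveira, 2009), which gives the spectral gap.

By Bernstein's inequality, all degrees are of order $n\rho_n$, and the ratios $(E\varphi)_i/\varphi_i$ agree up to a factor $1+O(1/\log n)$. As $\lambda_1(E)$ lies between the extreme ratios, $J\varphi=(1+O(1/\log n))\varphi$ entrywise. For $k$ a large multiple of $\log n$, we thus have both $J^k\varphi\asymp\varphi$ and $J^k\varphi=\langle v,\varphi\rangle v+o(1)$ entrywise. Hence $v_i\asymp1$. The degree bounds give $\delta\to0$ and bounded column sums for $P$.

## SA-4 The Latent Field

From now on Assumptions 1–4 hold with $\delta\le\delta_0$. Put $V=h+\mathsf U$, so that $W\mid V=u\sim\nu_{\beta,u}$. Note that $\|B\|_F^2\le Cn\delta$, so $\varepsilon_n\ge cn^{-1/2}$.

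**Lemma SA-3.** Under $\nu_{\beta,u}$ with $0\le\beta\le\bar\beta$ and $|u|\le H$, the following hold.

(a) If each $g_i$ is free of $w_i$, then $S(g)=\sum_i(W_i-t_i)g_i$ satisfies $\mathbb ES(g)^2\le C\,\mathbb E\{\|g\|^2+\sum_{i,l}(\partial_lg_i)^2\}$.

(b) $\operatorname{Var}(a^\top W)\asymp\|a\|^2$ for all $a\in\mathbb R^n$.

(c) $|m_\beta(u)-\tanh u|\le C\delta$.

(d) $\mathbb E\|BW\|^2$, $\operatorname{Var}\|BW\|^2$ and $\operatorname{Var}(W^\top BW)$ are at most $C\varepsilon_n^{-2}$.

*Proof.* (a) This is a standard bound for conditionally centered sums; see Chatterjee (2007) and Deb (2025). For $i\ne l$, two applications of (2) show that the $(i,l)$ term of $\mathbb ES(g)^2$ equals
$$
\mathbb E\big[(1-t_l^2)\,\partial_ig_l\;\partial_l\{(1-t_i^2)g_i\}\big]-\mathbb E\big[(1-t_i^2)\,g_i\,\partial_it_l\;g_l(W^i)\big].
$$
Its modulus is at most $C\,\mathbb E[|\partial_ig_l||\partial_lg_i|+|B_{il}||g_i|(|g_l|+|\partial_ig_l|)]$. Sum over $i\neq l$ and add the diagonal terms.

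(b) The upper bound is Lemma 3.1(1). By (2), $\operatorname{Cov}(a^\top W,S(a))\ge c\|a\|^2$. Cauchy–Schwarz and (a) give the lower bound.

(c) Let $\mu=\mathbb EW$ and $b_i=\sum_lB_{il}^2$. A second-order Taylor expansion and (b) give
$$
\mu_i=\mathbb Et_i=\tanh(\beta(B\mu)_i+u)+O(b_i).
$$
Since $B=B_0+I/n$ and $B_0\mathbf 1=0$,
$$
\|B\mu\|\le\lambda\|\mu-\tanh(u)\mathbf 1\|+n^{-1/2}\le\bar\beta\lambda\|B\mu\|+C\|b\|+n^{-1/2}.
$$
Hence $\|B\mu\|^2\le C(\delta\|B\|_F^2+n^{-1})\le Cn\delta^2$. Averaging the expansion of $\mu_i$ over $i$ gives (c).

(d) The bound on the mean follows from (b) and the bound on $\|B\mu\|$. For the variances, apply Lemma 3.1(1) with $\partial_l\|Bw\|^2=2(B^2w)_l-2b_lw_l$ and $\partial_l(w^\top Bw)=2(Bw)_l$. ∎

**Lemma SA-4.** For $0\le\beta\le\bar\beta$ and $0\le u\le H$, we have $\partial_ue_\beta(u)\asymp\beta u$ and $-\partial_\beta e_\beta(u)\asymp1$. Also $e_\beta(0)=1-\beta+O(\delta^{1/4})$.

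*Proof.* The function $\rho(\beta,u)=m_\beta(u)-\tanh u$ is $O(\delta)$. Its fourth-order derivatives are bounded, by Lemma 3.1(2). By the Landau–Kolmogorov interpolation inequality, its derivatives of order at most three are $O(\delta^{1/4})$.

As $\rho$ is odd in $u$, we have $\rho/u=\int_0^1\partial_u\rho(\beta,tu)\,dt$ and $\partial_u^2\rho(\beta,0)=0$. Therefore $\rho/u$ and $\partial_\beta(\rho/u)$ are $O(\delta^{1/4})$, while $\partial_u(\rho/u)=O(\delta^{1/4}u)$. On $[0,H]$, $\tanh(u)/u\asymp1$ and $-(\tanh(u)/u)'\asymp u$. The claims follow for $\delta_0$ small. ∎

Since $|m_\beta|\le1$, we have $u_\theta\le K+\bar\beta\le H-1$. For $\beta>0$ put
$$
\sigma_\theta=\{n(e_\theta/\beta+u_\theta^2+n^{-1/2})\}^{-1/2}.
$$
Then $\sigma_\theta\le C\mathtt r_n(\theta)$, and $\sigma_\theta\asymp\mathtt r_n(\theta)$ if $\beta\ge1/K$.

**Lemma SA-5.** Let $\beta>0$ and $h\ge0$, and write $y=(u-u_\theta)/\sigma_\theta$.

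(a) On $[0,H]$, the density $p_\theta$ of $V$ satisfies $c\,e^{-Cy^4}\le\sigma_\theta\,p_\theta(u)\le C\,e^{-cy^2}$.

(b) $\mathbb E\exp\{A\,\big||V|-u_\theta\big|/\sigma_\theta\}\le C_A$ for every $A>0$.

(c) $\mathbb E|V-u_\theta|\le C\,\mathtt R_n(\theta)$. If $e_\theta\ge n^{-1/2}$, then $\mathbb E|V-u_\theta|\le C\,\mathtt r_n(\theta)$.

*Proof.* By (1), $p_\theta\propto e^{-n\Psi}$, where
$$
\beta\Psi'(u)=ue_\beta(u)-h=(u-u_\theta)e_\theta+u\{e_\beta(u)-e_\theta\}.
$$
In particular,
$$
p_\theta(-u)=e^{-2nhu/\beta}\,p_\theta(u). \tag{8}
$$
On $[0,H]$, Lemma SA-4 shows that $e_\beta(u)-e_\theta$ lies between two positive constant multiples of $\beta(u^2-u_\theta^2)$. Integrating,
$$
n\{\Psi(u)-\Psi(u_\theta)\}\asymp n\frac{e_\theta}\beta(u-u_\theta)^2+n(u^2-u_\theta^2)^2\asymp ay^2+by^4,
$$
where $a=n\sigma_\theta^2(e_\theta/\beta+u_\theta^2)$ and $b=n\sigma_\theta^4$. As $a+\sqrt b=1$, the last expression lies between $(y^2-1)/4$ and $1+2y^4$. The range of $y$ contains $[0,1]$. Also $\mathbb P(0\le V\le H)\ge c$, by (8) and the definition of $V$. This proves (a).

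On $\{|V|\le H\}$, (b) follows from (a) and (8). If $|V|>H$, then $\sqrt{\beta/n}\,|Z_0|>1$. In that case $|V|\le H\sqrt{\beta/n}\,|Z_0|\le C\sigma_\theta|Z_0|$, which completes (b).

For (c), use $|V-u_\theta|\le\big||V|-u_\theta\big|+2|V|\mathbb 1\{V<0\}$. By (b), (8) and $h=e_\theta u_\theta$,
$$
\mathbb E|V-u_\theta|\le C\sigma_\theta+C\min\{u_\theta,\ (ne_\theta u_\theta)^{-1}\}.
$$
This gives the first claim. Now let $e_\theta\ge n^{-1/2}$. The minimum is at most $(ne_\theta)^{-1/2}$ and at most $(\sqrt n\,u_\theta)^{-1}$, so it is at most $C\mathtt r_n(\theta)$. ∎

## SA-5 Proofs: Section 4

By symmetry we take $h\ge0$.

### Proof of Theorem 4.1

Here $X=O_{\mathbb P}(a)$ means that, for every $\gamma>0$, $|X|\le C_\gamma a$ with probability at least $1-\gamma$, uniformly in $n$, $\theta$, $J$ and the outcome model.

**Step 1: Estimation given the latent field.** We have $\mathbb P(|V|>H)\le\bar\beta/n$, and the bounds of this step are trivial for bounded $n$. So we may condition on $V=u\in[-H,H]$.

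By Lemma SA-3, $S(\mathbf 1)=O_{\mathbb P}(\sqrt n)$ and $S(x)=O_{\mathbb P}(\varepsilon_n^{-1})$. We also have
$$
(1+\|x\|^2)^{-1}=O_{\mathbb P}(\varepsilon_n^2).
$$
This is trivial when $\varepsilon_n$ is bounded below. Otherwise it follows from $\mathbb E\|x\|^2\ge c\|B\|_F^2$, Lemma SA-3(d) and Chebyshev's inequality.

Put $\Delta=(\hat\beta-\beta)x+(\hat u-u)\mathbf 1$ and $\Xi^2=(\hat\beta-\beta)^2(1+\|x\|^2)+n(\hat u-u)^2$. Since $\sum_ix_i=\bar W$, we have $\big|\|\Delta\|^2-\Xi^2\big|\le C$. Strong convexity of $\log\cosh$ on bounded sets gives
$$
c\|\Delta\|^2\le(\hat\beta-\beta)S(x)+(\hat u-u)S(\mathbf 1)\le\Xi\cdot O_{\mathbb P}(1).
$$
Thus $\Xi$ and $\|\Delta\|$ are $O_{\mathbb P}(1)$. It follows that $\hat\beta-\beta=O_{\mathbb P}(\varepsilon_n)$ and $\hat u-V=O_{\mathbb P}(n^{-1/2})$.

Write $f_i^\pm=f_i(\pm1,(PW)_i)$. Replacing $\tanh(\hat\beta x_i+\hat u)$ by $t_i$ changes $\tilde\tau_n$ by at most $C\|\Delta\|/\sqrt n$. The result equals
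$$
\frac1n\sum_i(f_i^+-f_i^-)+\frac1nS(g),\qquad g_i=\frac{f_i^+}{1+t_i}+\frac{f_i^-}{1-t_i}.
$$
Let $D(u)$ be the mean of the first term under $\nu_{\beta,u}$. Lemmas 3.1(1) and SA-3(a) give $\tilde\tau_n-D(V)=O_{\mathbb P}(n^{-1/2})$.

**Step 2: Averaging over the latent field.** We have $\tau_n=\mathbb ED(V)$. The function $D$ is bounded, and it is Lipschitz on $[-H,H]$ by Lemma 3.1(2). So $|D(u)-D(u_\theta)|\le C|u-u_\theta|$ for all real $u$. By Lemma SA-5(c),
$$
\tilde\tau_n-\tau_n=O_{\mathbb P}(\mathtt R_n),\qquad\text{and}\qquad\tilde\tau_n-\tau_n=O_{\mathbb P}(\mathtt r_n)\ \text{ if }e_\theta\ge n^{-1/2}. \tag{9}
$$
Since $\mathtt r_n(u_\theta+\mathtt r_n)\le2n^{-1/2}$, Lemmas SA-5(b) and SA-4 also give
$$
|\hat u|-u_\theta=O_{\mathbb P}(\mathtt r_n),\qquad\hat u^2-u_\theta^2=O_{\mathbb P}(n^{-1/2}),\qquad\hat e-e_\theta=O_{\mathbb P}(\varepsilon_n). \tag{10}
$$
If $\beta=0$, then $V=u_\theta$, and (9) and (10) follow from Step 1.

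**Step 3: Coverage.** Work on an event of probability at least $1-\alpha$ on which (9) and (10) hold with constant $C_\alpha$, and take $M$ large relative to $C_\alpha$.

If $\hat e\ge M\varepsilon_n$, then $e_\theta\ge\hat e/2\ge n^{-1/2}$. Moreover $\hat e+\hat u^2\le2e_\theta+u_\theta^2+C_\alpha n^{-1/2}$, so $\ell\ge c_\alpha\mathtt r_n$. If $\hat e<M\varepsilon_n$, then (10) gives $\ell\ge c_\alpha\mathtt R_n$. The constant $c_\alpha$ does not depend on $M$. In both cases (9) gives $|\tilde\tau_n-\tau_n|\le M\ell$.

**Step 4: Length.** Work on the corresponding event of probability at least $1-\gamma$. As $M\varepsilon_n\ge n^{-1/2}$, we always have $\ell\le|\hat u|+n^{-1/4}\le C_\gamma\mathtt R_n$. If $e_\theta\ge C'\varepsilon_n$ with $C'$ large, (10) gives $\hat e\ge M\varepsilon_n$ and $\hat e+\hat u^2\ge(e_\theta+u_\theta^2+n^{-1/2})/4$. Then $\ell\le2\mathtt r_n$. ∎

### Proof of Theorem 4.2

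Take $P=J$ and $f_i(w,y)=(1+w)y/2$. Then $Y$ is a function of $W$, and $\tau_n=\tau(\theta):=\mathbb E_\theta\bar W$. We use three facts.

(i) For fixed $\beta$, changing $h$ to $h'$ multiplies the joint density of $(V,W)$ by a constant times $\exp\{n(h'-h)V/\beta\}$.

(ii) $\partial_h\tau=n\operatorname{Var}\bar W\ge cn\operatorname{Var}V$. Indeed, $\operatorname{Var}V=\beta^2\operatorname{Var}\bar W+\beta/n$, and $\operatorname{Var}\bar W\ge c/n$ by Lemma SA-3(b).

(iii) Suppose that a law $\mu$ satisfies $\mu(z\in\mathcal C)\ge c$ for all $z$ in an interval of length $\ell$. Then $\mu(|\mathcal C|\ge c\ell/2)\ge c/2$. To see this, integrate over $z$ as in Pratt (1961), and note that the overlap of $\mathcal C$ with the interval is at most $\ell$.

**Part 1.** Let $\theta_x=(\beta,\,h+x/(n\sigma_\theta))$ for $0\le x\le c_1$, with the constant $c_1$ small enough that $\theta_x\in\Theta$. By (i), the likelihood ratio of $\theta_x$ to $\theta$ is proportional to $\exp\{x(V-u_\theta)/(\beta\sigma_\theta)\}$. By Lemma SA-5, its normalizing constant is of order one, its second moment is bounded, and $\operatorname{Var}_{\theta_x}V\ge c\sigma_\theta^2$.

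By (ii), $\tau(\theta_x)$ sweeps an interval of length at least $c\sigma_\theta\asymp\mathtt r_n(\theta)$. Validity and Cauchy–Schwarz give
$$
(1-\alpha)^2\le\mathbb P_{\theta_x}[\tau(\theta_x)\in\mathcal C]^2\le C\,\mathbb P_\theta[\tau(\theta_x)\in\mathcal C].
$$
Now apply (iii).

**Part 2.** For bounded $n$ the claim follows from part 1, so let $n$ be large. Write $\mathtt R=\mathtt R_n(\theta)$.

*Step 1: Alternatives at coexistence.* By Lemma SA-4, there is $\beta_*\in[\beta,\bar\beta]$ with $e_{\beta_*}(u_\theta)=0$ and $\beta_*-\beta\le Ce_\theta\le C\varepsilon_n$. The point $\theta_*=(\beta_*,0)$ has $u_{\theta_*}=u_\theta$ and $e_{\theta_*}=0$. Its scale is
$$
\sigma_*=\{n(u_\theta^2+n^{-1/2})\}^{-1/2},
$$
which satisfies $\sigma_\theta\le\sigma_*\le n^{-1/4}$ and $u_\theta+\sigma_*\asymp\mathtt R$.

Let $\theta_x=(\beta_*,\,x/(n\mathtt R))$ for $0\le x\le1$. Its likelihood ratio to $\theta_*$ is proportional to $\exp\{xV/(\beta_*\mathtt R)\}$. As before, the normalizing constant is of order one and the second moment is bounded. Under $\theta_x$, the interval $[u_\theta+\sigma_*/2,\,u_\theta+\sigma_*]$ and its mirror image each contain $V$ with probability at least $c$. So $\operatorname{Var}_{\theta_x}V\ge c\mathtt R^2$. By (ii), $\tau(\theta_x)$ sweeps an interval of length at least $c\mathtt R$.

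*Step 2: Restriction to one phase.* By (8), $\mathbb P_{\theta_x}(V\ge0)\ge1/2$. By Lemma SA-5(b) at $\theta_*$ and Cauchy–Schwarz, there is a constant $M_1\ge1$ such that
$$
I=[(u_\theta-M_1\sigma_*)_+,\ u_\theta+M_1\sigma_*]\subset[0,H]
$$
satisfies $\mathbb P_{\theta_x}(V\in I)\ge(1+2\alpha)/4$. Let $Q_x$ be the law of $(V,W)$ under $\theta_x$ given $V\in I$. Validity gives $Q_x(\tau(\theta_x)\in\mathcal C)\ge(1-2\alpha)/4$. Under $Q_x$, the density of $V$ is at most $C/\sigma_*$.

*Step 3: Change of temperature.* Suppose that $\mu$ is a mixture of laws $\mathbb P_{(\beta,h')}$ under which $V$ has density at least $c/\sigma_*$ on $I$. By the chain rule and Lemma SA-3(d),
$$
\mathrm{KL}(Q_x\|\mu)\le C+\sup_{u\in I}\mathrm{KL}(\nu_{\beta_*,u}\|\nu_{\beta,u})\le C+C(\beta_*-\beta)^2\varepsilon_n^{-2}\le C .
$$
For any event $E$, $Q_x(E)\log\{1/\mu(E)\}\le\mathrm{KL}(Q_x\|\mu)+\log2$. Hence $\mu(\tau(\theta_x)\in\mathcal C)\ge c$ for all $x$. By (iii), $\mu(|\mathcal C|\ge c\mathtt R)\ge c$, and the same bound holds for some component of the mixture.

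*Step 4: Choice of the mixture.* Let $A_1\ge A$ be a large constant. If $e_\theta\le A_1(u_\theta^2+n^{-1/2})$, then $\sigma_\theta\asymp\sigma_*$. By Lemma SA-5(a), we may take $\mu=\mathbb P_\theta$.

Otherwise, note that $|u^2-u_\theta^2|\le Cn^{-1/2}$ on $I$. So $e_\theta/2\le e_\beta(u)\le2e_\theta$ there, if $A_1$ is large enough. For $u\in I$ put $\theta(u)=(\beta,\,ue_\beta(u))$. This point lies in $\Theta$ for large $n$, and it has $u_{\theta(u)}=u$ and $\sigma_{\theta(u)}\asymp\sigma_\theta$.

Let $\mu$ be the average of $\mathbb P_{\theta(u)}$ over $u\in I$. Since $\sigma_\theta\le\sigma_*\le|I|$, Lemma SA-5(a) shows that the density of $V$ at $u'\in I$ is at least
$$
\frac{c}{|I|\,\sigma_\theta}\,\big|I\cap[u'-\sigma_\theta,\,u'+\sigma_\theta]\big|\ge\frac c{\sigma_*}.
$$
Every $\theta(u)$ has the properties required of $\theta'$. ∎

### Proof of Corollary 4.1

Choose $K\ge1$ with $\beta\ge1/K$ and $|h|\le K/2$. We have $u_\theta\le|h|+\beta$. Choose $\bar\beta>\max\{1,\beta\}$ with $\bar\beta\tanh(u)/u\ge2$ for $0<u\le|h|+\beta$, and then choose $\lambda<\bar\beta^{-3}$. For large $n$, Assumption 1 holds with $\delta=1/(n-1)\le\delta_0$.

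Since $|h|=u_\theta e_\theta$ and $e_\theta\le C$, the field $u_\theta$ is bounded below. Lemma SA-3(c) then gives $e_{\bar\beta}(u_\theta)\le0$ for large $n$. As $\varepsilon_n=1$, Theorem 4.2(2) applies with $\theta'=\theta$ once $A$ is large. ∎

## References

Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* 80.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis* 276.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* 24.

Bhowal, S., Chatterjee, A. and Mukherjee, S. (2026). Scaling limits for Ising models on inhomogeneous random graphs and applications. arXiv:2608.12804.

Bresler, G. and Nagaraj, D. (2019). Stein's method for stationary distributions of Markov chains and application to Ising models. *Annals of Applied Probability* 29.

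Cattaneo, M. D., He, Y. and Yu, R. (2025). Robust inference for the direct average treatment effect with treatment assignment interference. arXiv:2502.13238.

Chatterjee, S. (2007). Estimation in spin glasses: a first step. *Annals of Statistics* 35.

Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.

Deb, N. and Mukherjee, S. (2023). Fluctuations in mean-field Ising models. *Annals of Applied Probability* 33.

Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields* 182.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society* 195.

Ghosal, P. and Mukherjee, S. (2020). Joint estimation of parameters in Ising model. *Annals of Statistics* 48.

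Koehler, F., Lee, H. and Risteski, A. (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. *Conference on Learning Theory*.

Lee, S., Deb, N. and Mukherjee, S. (2025). Fluctuations in random field Ising models. arXiv:2503.21152.

Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics* 50.

Oliveira, R. I. (2009). Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56.

Prodromidis, K.-I. and Sly, A. (2026). Distribution of the magnetization of the critical Ising model on sparse random graphs. arXiv:2603.28702.

Reinert, G. and Ross, N. (2019). Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Annals of Applied Probability* 29.
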